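\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\dsm}{\mathrm{dsm}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\stab}{\varepsilon_{\mathrm{stab}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Denoising Regularisation without Realisability:\\ Fast Rates for Every Hypothesis Class and Almost Every Data Distribution}
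\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farghly, Rebeschini, Deligiannidis and Doucet observed that denoising score matching regularises itself: with early stopping, the empirical risk minimiser obeys a stability bound in which the complexity of the hypothesis class plays no part. Their bound tends to zero only if the class can fit the true score. We ask what remains when it cannot. For misspecified non-convex classes, the worst-case rate with $N$ samples is $N^{-1/2}$. We prove that slow rates are confined to a null set. For every class satisfying a moment bound, and for almost every density on the data manifold, the generalisation gap and the excess loss over the best score in the class are $O(1/N)$. The rescaled excess loss converges to a weighted sum of $\chi^2$ variables and is asymptotically half the gap in expectation, as in a regular parametric model. No convexity, smoothness or entropy condition is placed on the class. For randomly perturbed densities we determine the optimal dependence on the early stopping time and on the size of the perturbation. Score stability does not explain these rates: it can decay arbitrarily slowly, at every density, for a class with one parameter.
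\end{abstract}

\section{Introduction}

A diffusion model \citep{ho,song} learns a distribution $\nu$ on $\R^d$ by learning to remove noise from it. The noise is added by the forward process
\[
dX_t=-\alpha X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,
\]
and the process can be run backwards once the score $\nabla\log p_t$ of its marginals is known. An approximation $s$ is judged by the score matching loss
\[
\ell_\sm(s)=\int\E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,\tau(dt),
\]
where $\tau$ is a probability measure on $[\epsilon,T]$ and $\epsilon>0$ is the early stopping time. Training selects $\hat s$ from a class $\cH$ by minimising a denoising objective on $N$ samples.

Most guarantees for this procedure depend on the size of $\cH$. \citet{frdd} found one that does not, and named the effect \emph{denoising regularisation}. They measure the response of $\hat s$ to the replacement of one sample by a \emph{score stability} constant $\stab$, which controls the generalisation gap. For empirical risk minimisation (ERM) over any class of bounded diameter, their Proposition~6 has the form
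\begin{equation}\label{eq:source}
\stab^2\le C\big(N^{-2}+\E[\hat\ell_\sm(\hat s)]\big)^c,\qquad c<1.
\end{equation}
Here $\hat\ell_\sm$ is the score matching loss for the empirical distribution, and $C$ depends on $\epsilon$ but not on the complexity of $\cH$.

The second term in \eqref{eq:source} converges to the approximation error $\inf_\cH\ell_\sm$. For a fixed network that cannot represent the true score, the bound therefore does not go to zero. This leads to the question studied here.
\begin{quote}
\emph{Does denoising regularisation still give fast rates when the hypothesis class cannot fit the score?}
\end{quote}
There is reason to expect a negative answer. When a non-convex class has two best approximations to the target, sampling noise decides between them, and the rate drops to $N^{-1/2}$ \citep{lbw}. An arbitrary class may have infinitely many competing near-minimisers, at every scale. We show that denoising nonetheless confines this behaviour to a null set of data distributions.

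\subsection{Our contributions}

We take the data to have a density on a compact manifold of dimension $d^*$, and write $\sigma$ for the noise level at time $\epsilon$. ``Almost every density'' refers to a Gaussian perturbation of an arbitrary base density. The perturbation may be as small and as smooth as one wishes (Definition~\ref{def:ae}).

\paragraph{Fast rates for every class} For every class satisfying a fourth moment bound and almost every density, there is a finite $\Lambda$ such that ERM satisfies
\[
\E[\ell_\sm(\hat s)]\le\inf_\cH\ell_\sm+\frac{\Lambda}{N}\qquad\text{for all }N,
\]
and has expected generalisation gap at most $\Lambda/N$ (Theorem~\ref{thm:fast}). The approximation error has coefficient one and there is no logarithmic factor. For other algorithms, the additional term is the optimisation error within $\cH$.

\paragraph{A limit law without regularity} In the same generality, $N$ times the excess loss converges to a weighted sum of $\chi^2$ variables (Theorem~\ref{thm:limit}). The classical asymptotics of misspecified parametric models thus hold without a parametrisation, a unique minimiser or an invertible Hessian.

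\paragraph{The optimal constant} For a perturbation of amplitude $\kappa$ and smoothness $\gamma$, the averaged excess loss is at most of order $B\sigma^{-d^*-\gamma}/(\kappa N)$, where $B$ is the scale of the loss (Theorem~\ref{thm:avg}). We give a matching lower bound for all algorithms with values in $\cH$ (Proposition~\ref{prop:lower}).

\paragraph{The role of score stability} The second term in \eqref{eq:source} cannot be dropped, even for almost every density (Proposition~\ref{prop:unstable}). The quantity that is stable at rate $1/N$ is the loss of $\hat s$ at a test point (Proposition~\ref{prop:loss}).

\subsection{Related works}

\citet{oko} obtain statistical rates from covering numbers of networks that are built to approximate the score. Results for low-dimensional data include \citet{azangulov}, \citet{yakovlev}, \citet{chakraborty} and \citet{fu}. In this line of work the class is chosen so that its approximation error is small. The efficiency of score matching in structured families is studied by \citet{koehler} and \citet{miyatake}. Among results that leave the class unrestricted, the closest is \eqref{eq:source}. It covers every realisable distribution satisfying its assumptions, and so complements ours. The worst-case $N^{-1/2}$ bound that we record in Theorem~\ref{thm:avg} is a form of the known convergence of Gaussian-smoothed empirical measures \citep{goldfeld}.

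Fast rates for ERM are usually derived from a Bernstein condition \citep{bm}. \citet{mendelson} verifies such a condition for non-convex classes when the target is far from those with several best approximations. Our result shows that the condition holds almost surely. Our notion of genericity comes from prevalence \citep{hsy} and smoothed analysis \citep{st}. Genericity does not give fast rates in general. In nonparametric estimation, prevalent functions can be as hard as the worst ones \citep{fraysse}. Even threshold classifiers have cube-root asymptotics on an open set of smooth distributions \citep{kp}.

In finite dimensions, Alexandrov's theorem implies that almost every linear objective grows quadratically away from its minimiser on a compact convex set; see \citet{bdl}. This is our starting point. In Hilbert space, even Fr\'echet differentiability of a convex function can fail almost everywhere \citep{mm}. Second derivatives along directions in which the underlying measure is smooth are studied by \citet{bg}. The fluctuations of an empirical measure are much rougher than these directions, and we use the smoothing in the denoising loss to reach them. The proof of Theorem~\ref{thm:avg} also borrows offset processes \citep{lrs}, Gaussian smoothing of a support function \citep{alst} and a rejection sampling argument similar to that of \citet{hrs}.

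\section{Background}

\subsection{Loss profiles}

Given $X_0=x$, we have $X_t=\mu_tx+\sigma_tZ$ with $Z$ standard Gaussian, $\mu_t=e^{-\alpha t}$ and $\sigma_t^2=2\int_0^t\mu_u^2\,du$. The conditional score is $\nabla\log p_{t|0}(y|x)=(\mu_tx-y)/\sigma_t^2$. We set $\sigma=\min(\sigma_\epsilon,1)$. The \emph{loss profile} of a measurable score function $s$ is its denoising loss at a single point,
\[
L_s(x)=\int\E\big[\|s(X_t,t)-\nabla\log p_{t|0}(X_t|x)\|^2\,\big|\,X_0=x\big]\,\tau(dt).
\]
Let $S=(x_1,\dots,x_N)$ be i.i.d.\ from $\nu$, with empirical measure $\hat\nu$. The population and empirical denoising losses are $\ell_\dsm(s)=\int L_s\,d\nu$ and $\hat\ell_\dsm(s)=\int L_s\,d\hat\nu$. The difference $\ell_\dsm-\ell_\sm$ does not depend on $s$ \citep{vincent}. We define the excess loss, the optimisation error and the generalisation gap by
\[
\cE(s)=\ell_\sm(s)-\inf_\cH\ell_\sm,\qquad
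\hat\cE(s)=\hat\ell_\dsm(s)-\inf_\cH\hat\ell_\dsm,\qquad
\gap(s)=\ell_\dsm(s)-\hat\ell_\dsm(s).
\]
An \emph{algorithm} is a measurable, possibly random, map from $S$ to $\hat s\in\cH$. It is an ERM if $\hat\cE(\hat s)=0$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:manifold}
The distribution $\nu$ has a density $f$ with respect to the normalised volume measure $\vol$ of a compact, connected, smooth submanifold $M\subset\R^d$ without boundary, of dimension $d^*\ge1$.
\end{assumption}

\begin{assumption}\label{ass:moment}
The class $\cH$ is non-empty, and there is $B<\infty$ such that for all $s\in\cH$ and $x\in M$,
\[
\int\Big(\E\big[\|s(X_t,t)-\nabla\log p_{t|0}(X_t|x)\|^4\,\big|\,X_0=x\big]^{1/2}+\sigma_t^{-2}\Big)\,\tau(dt)\le B.
\]
\end{assumption}

Assumption~\ref{ass:moment} limits only the magnitude of the scores. If $M$ lies in the centred ball of radius $D$, the class of \emph{all} measurable $s$ with $\|\sigma_t^2s(y,t)+y\|\le D$ satisfies it with $B=(4D^2+1)\sigma^{-4}$. That class contains the true score, every empirical score and every network whose denoised output is clipped to the ball. Any subset of it is admissible.

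\subsection{Almost every data distribution}

Let $e_0=1,e_1,e_2,\dots$ be an orthonormal basis of $L^2(\vol)$ with $-\Delta e_j=\lambda_je_j$, where $\Delta$ is the Laplace--Beltrami operator. For $\gamma>0$, define the Whittle--Mat\'ern field
\[
G=\sum_{j\ge1}(1+\lambda_j)^{-d^*/4-\gamma/2}\,\zeta_je_j,\qquad\zeta_j\ \text{i.i.d. }\mathcal N(0,1).
\]
It integrates to zero, is almost surely H\"older of every order below $\gamma$, and has $\E\|G\|_\infty<\infty$. Given a bounded density $f_0$ and $\kappa>0$, we put
\begin{equation}\label{eq:prior}
f=f_0+\kappa G.
\end{equation}

\begin{definition}\label{def:ae}
A property holds for \emph{almost every density} if, for all $f_0$, $\kappa$ and $\gamma$, the function \eqref{eq:prior} has the property almost surely on the event $\{f\ge0\}$.
\end{definition}

If $f_0$ is bounded away from zero, this event has positive probability, tending to one as $\kappa\to0$. For large $\gamma$ and small $\kappa$, the perturbation is small in any prescribed $C^k$ norm. The base density may be chosen adversarially with knowledge of $\cH$, and the manifold is not perturbed.

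\subsection{Other notation}

We write $\E_G$ and $\prob_G$ for averages over $G$, and $\E$ for averages with $f$ fixed. For a signed measure $\rho$, let $\ip\rho g=\int g\,d\rho$. We identify a function $h$ on $M$ with the measure $h\,\vol$, and set $\osc g=\max_Mg-\min_Mg$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $M$, $\gamma$, $\alpha$ and any auxiliary exponents. They do not change if $\R^d$ is enlarged.

\section{Fast rates without realisability}

\subsection{Quadratic growth and generalisation}

\begin{theorem}\label{thm:fast}
For almost every density, there are a constant $\Lambda<\infty$ and a function $L_*$ on $M$ with the following properties.
\begin{enumerate}
\item[(i)] Every $s\in\cH$ satisfies $\osc(L_s-L_*)^2\le\Lambda\,\cE(s)$.
\item[(ii)] For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(s)\le2\hat\cE(s)+\frac{\Lambda\log(e/\delta)}N\qquad\text{for all }s\in\cH.
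\]
\item[(iii)] For all $N\ge1$ and every algorithm,
\[
\E[\cE(\hat s)]\le2\E[\hat\cE(\hat s)]+\frac\Lambda N,\qquad
\big|\E[\gap(\hat s)]\big|\le\frac\Lambda N+\Big(\frac{\Lambda\,\E[\hat\cE(\hat s)]}N\Big)^{1/2}.
\]
\end{enumerate}
Under \eqref{eq:prior}, $\prob_G(f\ge0,\ \Lambda>u)\lesssim B\sigma^{-4d^*-\gamma}/(\kappa u)$ for all $u>0$.
\end{theorem}

Part (i) is a Bernstein condition, with the variance replaced by the larger squared oscillation. In parts (ii) and (iii), $\hat\cE$ takes the place of $\hat\ell_\sm$ in \eqref{eq:source}. It measures how far training is from the best that the architecture can do, and it vanishes for ERM however poor the architecture is.

The null set depends on $\cH$, but a single null set serves countably many classes. For example, almost every density satisfies the theorem for all ReLU architectures with clipped output at once.

\paragraph{Proof summary} We study the convex function $\Phi(\rho)=\sup_{s\in\cH}\ip{-\rho}{L_s}$ of a signed measure $\rho$. Fast rates follow if $\Phi$ lies below a paraboloid that touches it at $\nu$. Along the direction $e_j$, the second derivative of $\Phi$ is a measure, whose mass is controlled by the $j$th coefficients of the loss profiles. Denoising makes these coefficients decay faster than any power of $\lambda_j$, whatever the score. The randomness in $f$ decays only polynomially. The one-dimensional maximal inequality then bounds the curvature at $\nu$ along every $e_j$, and convexity assembles these bounds into one paraboloid. The proof is in Appendix~\ref{app:fast}.

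\subsection{The limit law}

\begin{theorem}\label{thm:limit}
For almost every density, there are numbers $\beta_k\ge0$ with $d_{\mathrm{eff}}:=\sum_k\beta_k<\infty$ such that every algorithm with $\E[\hat\cE(\hat s)]=o(1/N)$ satisfies
\[
N\cE(\hat s)\ \Rightarrow\ \frac12\sum_k\beta_kZ_k^2,\qquad
N\,\E[\cE(\hat s)]\to\frac{d_{\mathrm{eff}}}2,\qquad
N\,\E[\gap(\hat s)]\to d_{\mathrm{eff}},
\]
where the $Z_k$ are independent standard Gaussians.
\end{theorem}

For a smooth parametric model with a non-degenerate minimiser, these are the conclusions of \citet{takeuchi} and \citet{white}. There $d_{\mathrm{eff}}$ is the trace of the inverse Hessian times the gradient covariance. Neither matrix need exist in Theorem~\ref{thm:limit}, and the limit does not depend on which near-minimiser the algorithm returns.

\section{Early stopping and the size of the constant}

The exponent $4d^*$ in Theorem~\ref{thm:fast} comes from a union bound and is not optimised. Averaging over $G$ at a fixed sample size gives the correct dependence on $\sigma$.

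\begin{theorem}\label{thm:avg}
There is a quantity $J_N(f)\ge0$, independent of the algorithm, such that
\[
\E[\gap(\hat s)]\le J_N(f)+\E[\hat\cE(\hat s)],\qquad\E[\cE(\hat s)]\le J_N(f)+2\E[\hat\cE(\hat s)].
\]
Every density satisfies $J_N(f)\lesssim B(\sigma^{-d^*}/N)^{1/2}$. Under \eqref{eq:prior}, for all $F\ge1$ and $N\ge1$,
\begin{equation}\label{eq:avg}
\E_G\big[J_N(f)\,\mathbf 1_{\{0\le f\le F\}}\big]\lesssim\frac{FB\,\sigma^{-d^*-\gamma}}{\kappa N}.
\end{equation}
\end{theorem}

In this result the class and the early stopping time may vary with $N$. The two bounds cross at $N\asymp\sigma^{-d^*-2\gamma}/\kappa^2$. At that point $\sigma$ is the usual bandwidth for estimating a density of smoothness $\gamma$. Beyond it, \eqref{eq:avg} cannot be improved by any method of selecting from $\cH$.

\begin{proposition}\label{prop:lower}
Let $M$ be the flat torus $(S^1)^{d^*}\times\{0\}\subset\R^{2d^*+1}$, and let $f_0=1$ and $\tau=\delta_\epsilon$. There is $c_0>0$, depending only on $d^*,\gamma,\alpha$, such that for $\sigma\le c_0$ and $B\ge\sigma^{-2}/c_0$ some class satisfying Assumption~\ref{ass:moment} has both of the following properties.
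\begin{enumerate}
\item[(i)] If $\kappa\le c_0$ and $N\ge\sigma^{-d^*-2\gamma}/\kappa^2$, every algorithm has
\[
\E_G\big[\E[\cE(\hat s)]\,\mathbf 1_{\{1/2\le f\le3/2\}}\big]\gtrsim\frac{B\,\sigma^{-d^*-\gamma}}{\kappa N}.
\]
\item[(ii)] At $f=1$, ERM has $\liminf_N\sqrt N\,\E[\gap(\hat s)]\gtrsim B\sigma^{-d^*/2}$.
\end{enumerate}
\end{proposition}

By part (ii), ``almost every'' cannot be replaced with ``every'' in Theorems~\ref{thm:fast} and~\ref{thm:limit}. The results of this section are proved in Appendix~\ref{app:avg}.

\section{Score stability without realisability}

Let $\hat s^i$ be the output after $x_i$ is replaced by an independent $\tilde x\sim\nu$. For a deterministic algorithm that ignores the order of the sample, the best constant in Definition~2 of \citet{frdd} is given by
\[
\stab^2=\E\int\E\big[\|\hat s(X_t,t)-\hat s^i(X_t,t)\|^2\,\big|\,X_0=\tilde x,S,\tilde x\big]\,\tau(dt).
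\]
In view of Theorem~\ref{thm:fast}, one might hope to remove the second term of \eqref{eq:source} for almost every density. This fails even for classes uniformly close to a true score.

\begin{proposition}\label{prop:unstable}
Suppose that $M\subset\R^{d-3}\times\{0\}$, and let $s^\circ$ be the true score of a density $f_0$. Let $\delta>0$, and let $a_N\in(0,1]$ tend to zero. There is a class $\{s_\theta:\theta\in[-1,1]\}$, with $\|s_\theta-s^\circ\|^2\le5\delta$ everywhere and $s_\theta(y,t)$ analytic in $\theta$, on which the ERM is unique and, for every density $f$,
\[
\stab^2\ge\delta a_N\qquad\text{for all }N\ge N_0(f).
\]
The threshold $N_0(f)$ does not depend on $\delta$ or on $(a_N)$.
\end{proposition}

The example rotates an error vector of fixed length, which changes the score and leaves the loss profile unchanged. The profile itself is stable. So is the score, when the class consists of exact scores of distributions on $M$.

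\begin{proposition}\label{prop:loss}
Let $\hat s$ be a deterministic ERM that ignores the order of the sample, and let $z\sim\nu$ be an independent test point.
\begin{enumerate}
\item[(i)] We have $\E|L_{\hat s}(z)-L_{\hat s^i}(z)|\le6\,\E[\gap(\hat s)]$.
\item[(ii)] Suppose that $\cH$ consists of the true scores of an arbitrary family of densities on $M$, and that these densities and $f$ take values in $[1/F,F]$. Then for every $c\in(0,1)$ we have $\stab^2\le C\,\E[\gap(\hat s)]^c$, where $C$ depends on $c,F,\sigma$ and $M$.
\end{enumerate}
\end{proposition}

For almost every density, these bounds are $O(1/N)$ and $O(N^{-c})$ respectively, whether or not $\cH$ contains the true score. The proofs are in Appendix~\ref{app:stab}.

\section{Conclusion and Future Work}

Denoising regularisation does not require the class to fit the score. At almost every data distribution, ERM over an arbitrary class has the rate and the limit law of a regular parametric model. The mechanism is the smoothness of the loss as a function of the clean data point, and it operates even where score stability fails.

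Like \eqref{eq:source}, our bounds are informative only once $N$ exceeds $\sigma^{-d^*}$. They also do not say whether a particular density is exceptional. Two questions remain open: the optimal tail of $\sup_NNJ_N(f)$, and the optimal rate in Proposition~\ref{prop:loss}(ii).

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2014)]{alst} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem[Azangulov et~al.(2024)]{azangulov} I.~Azangulov, G.~Deligiannidis, and J.~Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.
\bibitem[Bartlett and Mendelson(2006)]{bm} P.~L. Bartlett and S.~Mendelson. Empirical minimization. \emph{Probab. Theory Related Fields}, 135, 2006.
\bibitem[Bogachev and Goldys(2006)]{bg} V.~I. Bogachev and B.~Goldys. Second derivatives of convex functions in the sense of A.~D. Aleksandrov on infinite-dimensional spaces with measure. \emph{Math. Notes}, 79, 2006.
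\bibitem[Bolte et~al.(2011)]{bdl} J.~Bolte, A.~Daniilidis, and A.~S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.}, 36, 2011.
\bibitem[Chakraborty et~al.(2026)]{chakraborty} S.~Chakraborty, Q.~Berthet, and P.~L. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700, 2026.
\bibitem[Farghly et~al.(2025)]{frdd} T.~Farghly, P.~Rebeschini, G.~Deligiannidis, and A.~Doucet. Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. arXiv:2507.03756, 2025.
\bibitem[Fraysse(2013)]{fraysse} A.~Fraysse. Why minimax is not that pessimistic. \emph{ESAIM Probab. Stat.}, 17, 2013.
\bibitem[Fu et~al.(2026)]{fu} G.~Fu, T.~Suzuki, W.~S. Lee, and A.~Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.
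\bibitem[Goldfeld et~al.(2020)]{goldfeld} Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inf. Theory}, 66, 2020.
\bibitem[Haghtalab et~al.(2021)]{hrs} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Hunt et~al.(1992)]{hsy} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem[Kim and Pollard(1990)]{kp} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Koehler et~al.(2023)]{koehler} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}, 2023.
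\bibitem[Lee et~al.(1998)]{lbw} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inf. Theory}, 44, 1998.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Matou\v{s}ek and Matou\v{s}kov\'a(1999)]{mm} J.~Matou\v{s}ek and E.~Matou\v{s}kov\'a. A highly non-smooth norm on Hilbert space. \emph{Israel J. Math.}, 112, 1999.
\bibitem[Mendelson(2008)]{mendelson} S.~Mendelson. Obtaining fast error rates in nonconvex situations. \emph{J. Complexity}, 24, 2008.
\bibitem[Miyatake(2026)]{miyatake} B.~Miyatake. Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205, 2026.
\bibitem[Oko et~al.(2023)]{oko} K.~Oko, S.~Akiyama, and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
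\bibitem[Song et~al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Spielman and Teng(2004)]{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem[Takeuchi(1976)]{takeuchi} K.~Takeuchi. Distribution of information statistics and a criterion of model fitting (in Japanese). \emph{Suri Kagaku}, 153, 1976.
\bibitem[Vincent(2011)]{vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.}, 23, 2011.
\bibitem[White(1982)]{white} H.~White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1982.
\bibitem[Yakovlev et~al.(2025)]{yakovlev} K.~Yakovlev, A.~Markovich, and N.~Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.
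\end{thebibliography}

\appendix

\section{Further background}

\subsection{Sobolev norms at the noise scale}

Put $\omega_j=(1+\sigma^2\lambda_j)^{1/2}$. For a function or signed measure $g$ with coefficients $g_j=\ip g{e_j}$, and for $q\in\R$, define
\[
\|g\|_{(q)}^2=\sum_{j\ge1}\omega_j^{2q}g_j^2.
\]
The constant mode is omitted. We use the standard heat kernel bound on a compact manifold,
\begin{equation}\label{eq:heat}
\sup_{x\in M}\sum_{j\ge0}e^{-u\lambda_j}e_j(x)^2\lesssim1+u^{-d^*/2},\qquad u>0.
\end{equation}
Since $\omega_j^{-q}=\Gamma(q/2)^{-1}\int_0^\infty u^{q/2-1}e^{-u}e^{-u\sigma^2\lambda_j}du$, it implies that for $q>d^*$,
\begin{equation}\label{eq:weyl}
\sum_j\omega_j^{-q}\le\sup_{x\in M}\sum_j\omega_j^{-q}e_j(x)^2\lesssim\sigma^{-d^*}.
\end{equation}

Fix $r=d^*+1$, and let $\cX$ be the Hilbert space of sequences $(h_j)_{j\ge1}$ with $\|h\|_{(-r)}<\infty$. For $h\in\cX$ and $\|g\|_{(r)}<\infty$, set $\ip hg=\sum_{j\ge1}h_jg_j$. This agrees with the integral when $h$ is a signed measure of total mass zero. By \eqref{eq:weyl},
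\begin{equation}\label{eq:embed}
\sup_{x\in M}\|\delta_x\|_{(-r)}^2\lesssim\sigma^{-d^*},\qquad(\osc g)^2\lesssim\sigma^{-d^*}\|g\|_{(r)}^2.
\end{equation}
Write $\xi=\hat\nu-\nu$. It is an average of $N$ independent, centred, bounded vectors in $\cX$. A variance computation and McDiarmid's inequality give
\begin{equation}\label{eq:xi}
\E\|\xi\|_{(-r)}^2\lesssim\frac{\sigma^{-d^*}}N,\qquad
\|\xi\|_{(-r)}^2\lesssim\frac{\sigma^{-d^*}\log(e/\delta)}N\quad\text{with probability at least }1-\delta.
\end{equation}

\subsection{Smoothness of loss profiles}

The next lemma is the only property of denoising used in our three theorems.

\begin{lemma}\label{lem:smooth}
For all $s\in\cH$, integers $k\ge0$ and reals $q\ge0$, we have $\sup_M|\Delta^kL_s|\lesssim B\sigma^{-2k}$ and $\|L_s\|_{(q)}\lesssim B$.
\end{lemma}

\begin{proof}
Let $L_{s,t}$ be the integrand that defines $L_s$. Fix $x\in M$ and put $V=s(\mu_tx+\sigma_tZ,t)+Z/\sigma_t$. A Gaussian change of measure gives, for $w\in\R^d$,
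\[
L_{s,t}(x+\sigma_tw/\mu_t)=\E\Big[\big(\|V\|^2-2\sigma_t^{-1}V\cdot w+\sigma_t^{-2}w\cdot w\big)\,e^{w\cdot Z-w\cdot w/2}\Big].
\]
As $V$ has a fourth moment for $\tau$-almost every $t$, the right-hand side is an entire function of $w\in\mathbb C^d$. Take $w=zv$, with $v$ a real unit vector and $|z|\le1$. The squared modulus of the exponential has mean $e^{|z|^2}\le e$. By Cauchy--Schwarz, the expectation is bounded in modulus by $4(\E[\|V\|^4]^{1/2}+\sigma_t^{-2})$.

Apply Cauchy's estimate, use $\mu_t/\sigma_t\le1/\sigma$, and integrate over $\tau$. This gives $|\partial_v^kL_s(x)|\le4\,k!\,B\sigma^{-k}$. By polarisation, the $k$th derivative of $L_s$ has operator norm $\lesssim B\sigma^{-k}$ at each point of $M$. The chain rule in a finite atlas, with $\sigma\le1$, proves the first claim. It follows that $\|(1-\sigma^2\Delta)^kL_s\|_{L^2(\vol)}\lesssim B$, which gives the second claim on taking $2k\ge q$.
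\end{proof}

Define
\[
\Phi(\rho)=\sup_{s\in\cH}\ip{-\rho}{L_s},\qquad|h|_\cH=\sup_{s\in\cH}|\ip h{L_s}|.
\]
The function $\Phi$ is convex and $|\Phi(\rho+h)-\Phi(\rho)|\le|h|_\cH$. By Lemma~\ref{lem:smooth}, $|h|_\cH\lesssim B\|h\|_{(-r)}$ on $\cX$. Hence $h\mapsto\Phi(\rho+h)$ is well defined and Lipschitz on $\cX$ for every finite signed measure $\rho$.

\section{Proofs for the fast rates}\label{app:fast}

\subsection{An almost sure curvature bound}

\begin{lemma}\label{lem:curv}
Let $f$ be given by \eqref{eq:prior}, with no sign constraint. There is a random variable $\Lambda_0>0$ such that
\begin{equation}\label{eq:curv}
\Phi(f+h)+\Phi(f-h)-2\Phi(f)\le\Lambda_0\|h\|_{(-r)}^2\qquad\text{for all }h\in\cX,
\end{equation}
and $\prob_G(\Lambda_0>u)\lesssim B\sigma^{-5d^*/2-\gamma}/(\kappa u)$ for all $u>0$.
\end{lemma}

\begin{proof}
Denote the left-hand side of \eqref{eq:curv} by $D(h)$. It is convex and continuous in $h$, with $D(0)=0$. Let $K_j=\sup_{u>0}D(ue_j)/u^2$.

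\emph{One direction.} Condition on all $\zeta_i$ with $i\ne j$. Then $f=f'+ve_j$, where $f'$ is fixed and $v\sim\mathcal N(0,b_j^2)$ with
\[
b_j=\kappa(1+\lambda_j)^{-d^*/4-\gamma/2}\ge\kappa(\sigma/\omega_j)^{d^*/2+\gamma}.
\]
The function $\phi(v)=\Phi(f'+ve_j)$ is convex and $|e_j|_\cH$-Lipschitz. Thus $\phi''$ is a positive measure of mass at most $2|e_j|_\cH$, and
\[
\phi(v+u)+\phi(v-u)-2\phi(v)=\int(u-|v'-v|)_+\,\phi''(dv')\le2u^2\,\mathcal M\phi''(v).
\]
Here $\mathcal M\rho(v)=\sup_{u>0}\rho((v-u,v+u))/(2u)$. The Hardy--Littlewood inequality on the line states that $\{\mathcal M\rho>a\}$ has Lebesgue measure at most $2\rho(\R)/a$. The density of $v$ is at most $1/(2b_j)$, so
\begin{equation}\label{eq:onedir}
\prob_G(K_j>a)\le\frac{4|e_j|_\cH}{b_j\,a},\qquad a>0.
\end{equation}

\emph{All directions.} By \eqref{eq:weyl}, there are weights $w_j\asymp\sigma^{d^*}\omega_j^{-r}$ with $\sum_jw_j\le1$. Put
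\[
\Lambda_0=\max\Big\{\frac B\kappa,\ \sup_{j\ge1}\frac{K_j\,\omega_j^{2r}}{w_j}\Big\}.
\]
A finitely supported $h$ is a convex combination of $0$ and the points $h_je_j/w_j$, the latter with weights $w_j$. Hence
\[
D(h)\le\sum_jw_jD(h_je_j/w_j)\le\sum_j\frac{K_jh_j^2}{w_j}\le\Lambda_0\|h\|_{(-r)}^2.
\]
Continuity extends this to $\cX$.

Lemma~\ref{lem:smooth} gives $|e_j|_\cH\lesssim B\omega_j^{-q}$ for every $q$. Choose $q=4r+d^*/2+\gamma$. For $u\ge B/\kappa$, a union bound with \eqref{eq:onedir} and \eqref{eq:weyl} yields
\[
\prob_G(\Lambda_0>u)\le\sum_{j\ge1}\frac{4|e_j|_\cH\,\omega_j^{2r}}{b_jw_ju}
\lesssim\frac{B\sigma^{-3d^*/2-\gamma}}{\kappa u}\sum_j\omega_j^{-r}
\lesssim\frac{B\sigma^{-5d^*/2-\gamma}}{\kappa u}.
\]
For $u<B/\kappa$ the claimed bound is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

Fix $f\ge0$ with $\Lambda_0<\infty$. Take a sequence in $\cH$ along which $\cE\to0$. By Lemma~\ref{lem:smooth}, a subsequence of its profiles converges, uniformly and in $\|\cdot\|_{(r)}$, to a function $L_*$. Then $\cE(s)=\ip\nu{L_s-L_*}$. For $h\in\cX$, define
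\begin{equation}\label{eq:R}
\cR(h)=\Phi(\nu+h)-\Phi(\nu)+\ip h{L_*}=\sup_{s\in\cH}\big\{\ip h{L_*-L_s}-\cE(s)\big\}.
\end{equation}
Evaluating along the subsequence shows that $\cR\ge0$. By Lemma~\ref{lem:curv},
\begin{equation}\label{eq:Rbound}
0\le\cR(h)\le\cR(h)+\cR(-h)\le\Lambda_0\|h\|_{(-r)}^2.
\end{equation}
Thus $\cE(s)\ge\ip h{L_*-L_s}-\Lambda_0\|h\|_{(-r)}^2$ for all $s$ and $h$. Maximising over $h$ gives
\begin{equation}\label{eq:growth}
\|L_s-L_*\|_{(r)}^2\le4\Lambda_0\,\cE(s).
\end{equation}
In particular,
\begin{equation}\label{eq:cross}
|\ip\xi{L_*-L_s}|\le2\|\xi\|_{(-r)}\sqrt{\Lambda_0\cE(s)}\le\tfrac12\cE(s)+2\Lambda_0\|\xi\|_{(-r)}^2.
\end{equation}
Since $L_*$ is a uniform limit of profiles, $\ip{\hat\nu}{L_*}\ge\inf_\cH\hat\ell_\dsm$. Therefore $\cE(s)\le\hat\cE(s)+\ip\xi{L_*-L_s}$, and \eqref{eq:cross} gives
\begin{equation}\label{eq:oracle}
\cE(s)\le2\hat\cE(s)+4\Lambda_0\|\xi\|_{(-r)}^2\qquad\text{for all }s\in\cH.
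\end{equation}

Set $\Lambda=C\sigma^{-d^*}\Lambda_0$ for a large constant $C$. Part (i) follows from \eqref{eq:growth} and \eqref{eq:embed}. Part (ii) and the first bound of (iii) follow from \eqref{eq:oracle} and \eqref{eq:xi}. As $\E\ip\xi{L_*}=0$, we have
\begin{equation}\label{eq:gapid}
\E[\gap(\hat s)]=\E\ip\xi{L_*-L_{\hat s}}.
\end{equation}
With $A=\Lambda_0\E\|\xi\|_{(-r)}^2$, the bounds \eqref{eq:cross} and \eqref{eq:oracle} and Cauchy--Schwarz give
\[
|\E[\gap(\hat s)]|\le2\sqrt A\,\big(2\E[\hat\cE(\hat s)]+4A\big)^{1/2}\le4A+\big(8A\,\E[\hat\cE(\hat s)]\big)^{1/2}.
\]
This completes (iii). The tail bound for $\Lambda$ follows from that for $\Lambda_0$, since $\sigma\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{A second-order expansion.} Alexandrov's theorem states that a finite convex function on $\R^k$ has a second-order Taylor expansion at Lebesgue-almost every point. Apply it to $\Phi(f)$ as a function of $(\zeta_1,\dots,\zeta_k)$, with the other coordinates fixed. By Fubini's theorem, almost surely and for every $k$, the restriction of $\cR$ to $\operatorname{span}(e_1,\dots,e_k)$ has such an expansion at $0$. Its constant and linear terms vanish by \eqref{eq:Rbound}. Hence
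\[
\cR_N(h):=N\cR(h/\sqrt N)\to Q(h)
\]
for all finitely supported $h$, where $Q$ is a quadratic form with $0\le Q(h)\le\Lambda_0\|h\|_{(-r)}^2$. The form extends continuously to $\cX$.

The functions $\cR_N$ are convex and obey the same two-sided bound as $Q$. They are therefore equi-Lipschitz on each ball of $\cX$. Since they converge on a dense set, $\cR_N\to Q$ uniformly on compact subsets of $\cX$.

\emph{The sample.} By the central limit theorem for i.i.d.\ square-integrable vectors in a separable Hilbert space, $\Xi_N=\sqrt N\xi$ converges in law in $\cX$ to a centred Gaussian vector $\Xi$. The sequence is tight, so for each fixed $a\in\R$,
\begin{equation}\label{eq:RN}
\cR_N(a\Xi_N)-a^2Q(\Xi_N)\to0\quad\text{in probability}.
\end{equation}

\emph{The algorithm.} Put $U_N=N\ip\xi{L_*-L_{\hat s}}$, $V_N=N\cE(\hat s)$ and $O_N=N\hat\cE(\hat s)$. By assumption, $O_N\to0$ in $L^1$. At $h=\xi$, the expression maximised in \eqref{eq:R} equals $\ip{\hat\nu}{L_*-L_s}$. Consequently
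\[
\cR_N(\Xi_N)=U_N-V_N+O_N,\qquad\cR_N(a\Xi_N)\ge aU_N-V_N\quad\text{for all }a.
\]
Take $a=1\pm u$ with $u>0$ and subtract. By \eqref{eq:RN},
\[
\pm uU_N\le(\pm2u+u^2)\,Q(\Xi_N)+o_\prob(1).
\]
As $u$ is arbitrary and $Q(\Xi_N)$ is tight, $U_N-2Q(\Xi_N)\to0$ in probability. It follows that $V_N-Q(\Xi_N)\to0$ in probability.

By \eqref{eq:cross} and \eqref{eq:oracle}, both $|U_N|$ and $V_N$ are at most a constant times $O_N+\Lambda_0\|\Xi_N\|_{(-r)}^2$. This sequence is uniformly integrable by \eqref{eq:xi}. Hence $V_N\Rightarrow Q(\Xi)$, $\E V_N\to\E Q(\Xi)$ and, by \eqref{eq:gapid}, $N\E[\gap(\hat s)]\to2\E Q(\Xi)$. Finally, $\Xi$ has a trace-class covariance and $Q$ is bounded and non-negative. The spectral theorem therefore represents $Q(\Xi)$ as $\frac12\sum_k\beta_kZ_k^2$ with summable $\beta_k\ge0$. \qed

\section{Proofs for the size of the constant}\label{app:avg}

\subsection{Proof of Theorem~\ref{thm:avg}}

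\emph{Step 1: reduction to $\Phi$.} Let $J_N(f)=\E\Phi(\nu+2\xi)-\Phi(\nu)$, which is non-negative by Jensen's inequality. The definitions give
\begin{align*}
\Phi(\nu+2\xi)&\ge-\ip{\hat\nu+\xi}{L_{\hat s}}=\Phi(\hat\nu)-\hat\cE(\hat s)+\gap(\hat s),\\
\cE(\hat s)&=\gap(\hat s)+\hat\cE(\hat s)-\Phi(\hat\nu)+\Phi(\nu).
\end{align*}
Since $\E\Phi(\hat\nu)\ge\Phi(\nu)$, we obtain
\begin{equation}\label{eq:basic}
\E[\gap(\hat s)]\le J_N(f)+\E[\hat\cE(\hat s)],\qquad\E[\cE(\hat s)]\le\E[\gap(\hat s)]+\E[\hat\cE(\hat s)].
\end{equation}
Also $J_N(f)\le2\E|\xi|_\cH\lesssim B(\sigma^{-d^*}/N)^{1/2}$ by \eqref{eq:xi}. It remains to prove \eqref{eq:avg}.

\emph{Step 2: making the noise independent of $f$.} Suppose that $0\le f\le F$. Let $Y_x=\delta_x-\vol$, and let $\eta_1,\eta_2,\dots$ be independent uniform signs. Symmetrisation for the convex function $\Phi$ gives
\[
\E\Phi(\nu+2\xi)\le\E\Phi\Big(\nu+\frac4N\sum_{i=1}^N\eta_iY_{x_i}\Big).
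\]
Put $n=\lceil F\rceil$. Draw $z_1,\dots,z_n$ independently from $\vol$, and accept each $z_l$ with probability $f(z_l)/n$. At least one is accepted with probability $p=1-(1-1/n)^n\ge1/2$, which does not depend on $f$. Let $(x,\eta)$ be the first accepted pair $(z_l,\eta_l)$. If none is accepted, use a fresh sample from $\nu$ and a fresh sign.

Then $x\sim\nu$, the sign $\eta$ is independent of $x$, and the pair is independent of the event of acceptance. The unselected signs average to zero, so
\[
\E\Big[\sum_{l=1}^n\eta_lY_{z_l}\,\Big|\,x,\eta\Big]=p\,\eta Y_x.
\]
Apply this to $N$ independent blocks and use Jensen's inequality. With $\theta=4/(pN)\le8/N$, we find
\[
J_N(f)\,\mathbf 1_{\{0\le f\le F\}}\le\E\Phi\Big(f+\theta\sum_{l=1}^{nN}\eta_lY_{z_l}\Big)-\Phi(f).
\]
This holds for every $f$, because the right-hand side is always non-negative.

The law of $(z_l,\eta_l)$ does not involve $G$. Average over $G$, write $\bar\Phi(\rho)=\E_G\Phi(\rho+\kappa G)$, and add the $nN$ terms one at a time. This gives
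\begin{equation}\label{eq:tele}
\E_G\big[J_N(f)\,\mathbf 1_{\{0\le f\le F\}}\big]\le\frac{nN}2\,\sup_{\rho}\sup_{x\in M}\bar D_\rho(\theta Y_x),
\end{equation}
where $\bar D_\rho(h)=\bar\Phi(\rho+h)+\bar\Phi(\rho-h)-2\bar\Phi(\rho)$.

\emph{Step 3: smooth directions.} Let $h$ be a smooth function of mean zero, with Cameron--Martin norm $\|h\|_G^2=\sum_{j\ge1}(1+\lambda_j)^{d^*/2+\gamma}h_j^2$. The function $\Psi(g)=\Phi(\rho+g)-\Phi(\rho+g-h)$ is bounded by $|h|_\cH$, and
\[
\bar D_\rho(h)=\E_G\Psi(\kappa G+h)-\E_G\Psi(\kappa G).
\]
The KL divergence between the laws of $\kappa G+h$ and $\kappa G$ is $\|h\|_G^2/(2\kappa^2)$. Pinsker's inequality gives
\begin{equation}\label{eq:cm}
\bar D_\rho(h)\le|h|_\cH\,\|h\|_G/\kappa.
\end{equation}

\emph{Step 4: splitting a point mass.} Fix an integer $k$ with $2k>d^*+\gamma+1$. Set $u_m=\sigma^24^{-m}$ and $A_m=I-(I-e^{u_m\Delta})^k$. Define the smooth mean-zero functions
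\[
h^{(0)}=A_0Y_x,\qquad h^{(m)}=(A_m-A_{m-1})Y_x\quad(m\ge1).
\]
The heat semigroup is a contraction in the supremum norm. Hence $\|(I-A_m)L_s\|_\infty\le u_m^k\|\Delta^kL_s\|_\infty\lesssim B4^{-km}$ by Lemma~\ref{lem:smooth}. Since $A_m$ is self-adjoint,
\[
|h^{(m)}|_\cH\lesssim B4^{-km},\qquad\Big|Y_x-\sum_{m\le m'}h^{(m)}\Big|_\cH\to0\quad\text{as }m'\to\infty.
\]
Next, $0\le1-(1-e^{-u\lambda})^k\le ke^{-u\lambda}$. Together with \eqref{eq:heat}, this gives
\[
\|h^{(m)}\|_G^2\lesssim\sum_j(1+\lambda_j)^{d^*/2+\gamma}e^{-2u_m\lambda_j}e_j(x)^2\lesssim u_m^{-d^*-\gamma}.
\]
The function $\bar D_\rho$ is convex, vanishes at $0$ and is continuous for $|\cdot|_\cH$. Using the weights $2^{-m-1}$ and then \eqref{eq:cm},
\[
\bar D_\rho(\theta Y_x)\le\sum_{m\ge0}2^{-m-1}\bar D_\rho\big(2^{m+1}\theta h^{(m)}\big)
\lesssim\frac{\theta^2B}\kappa\sum_{m\ge0}2^m4^{-km}\Big(\frac{2^m}\sigma\Big)^{d^*+\gamma}
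\lesssim\frac{\theta^2B\sigma^{-d^*-\gamma}}\kappa.
\]
Substituting in \eqref{eq:tele}, with $n\le2F$ and $\theta\le8/N$, proves \eqref{eq:avg}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\emph{The class.} Identify $\R^{2d^*+1}$ with $\mathbb C^{d^*}\times\R$, and $M$ with the additive group of angles. Write $\mu=\mu_\epsilon$. For small $c_0$ we have $\sigma=\sigma_\epsilon$ and $\mu\ge1/2$. Let $\pi(y)\in M$ be obtained by normalising each complex coordinate of $y$ and setting the last coordinate to zero. The inequality $|w/|w|-1|\le2|w-1|$ for $w\in\mathbb C\setminus\{0\}$ gives
\[
\|\pi(\mu x+\sigma Z)-x\|\le2\sigma\|Z'\|/\mu,
\]
where $Z'$ consists of the first $2d^*$ coordinates of $Z$. By rotation invariance, the angles of $\pi(X_\epsilon)$ equal those of $x$ plus a symmetric vector $\Theta$, whose law does not depend on $x$. As $\E\|\Theta\|^2\lesssim\sigma^2$, the multipliers $m_n=\E\cos(n\cdot\Theta)$, $n\in\mathbb Z^{d^*}$, lie in $[1/2,1]$ whenever $\sigma\|n\|$ is below a small constant.

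Let $K=\lfloor c_1/\sigma\rfloor\ge2$, with $c_1$ small. Let $F_K$ be the Fej\'er kernel, with Fourier coefficients $(1-|n|/K)_+$, and put
\[
\psi(\vartheta)=\cos(3K\vartheta_1)\prod_{i=1}^{d^*}F_K(\vartheta_i).
\]
Then $\|\psi\|_{L^1}\le1$. The coefficients $\hat\psi_n\in[0,1]$ vanish unless $\|n\|\asymp K$, and $\sum_n\hat\psi_n^2\asymp K^{d^*}$. Our choice of $c_1$ ensures $m_n\ge1/2$ on their support. For each measurable $W:M\to[-1,1]$, define
\[
s_W(y)=\frac{\mu\pi(y)-y}{\sigma^2}+\frac{\sqrt B}2\Big(1-(\psi*W)(\pi(y))\Big)^{1/2}(0,\dots,0,1).
\]
The two parts of the residual are orthogonal, so its squared norm is
\[
\frac{\mu^2\|\pi(y)-x\|^2}{\sigma^4}+\frac B4\Big(1-(\psi*W)(\pi(y))\Big)\le\frac{4\|Z'\|^2}{\sigma^2}+\frac B2.
\]
Thus Assumption~\ref{ass:moment} holds when $B\ge\sigma^{-2}/c_0$. Let $\tilde\psi$ have coefficients $m_n\hat\psi_n$, and put $U=\tilde\psi*f$. Up to a term free of $W$, we have $L_{s_W}=-\frac B4\tilde\psi*W$. As $\tilde\psi$ is even,
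\begin{equation}\label{eq:regret}
\cE(s_W)=\frac B4\int\big(|U|-WU\big)\,d\vol.
\end{equation}

\emph{Proof of (i).} It suffices to consider the Bayes rule for \eqref{eq:regret} weighted by $\mathbf 1_{\{1/2\le f\le3/2\}}$. This rule is the sign of a conditional expectation and is jointly measurable in $S$ and $\vartheta$. Fix $\vartheta\in M$. Under \eqref{eq:prior}, $U(\vartheta)$ is a centred Gaussian with variance
\[
\varsigma^2=\kappa^2\sum_nm_n^2\hat\psi_n^2(1+\|n\|^2)^{-d^*/2-\gamma}\asymp\kappa^2\sigma^{2\gamma}.
\]
Write $\kappa G=U(\vartheta)\varphi+G'$, where $\varphi=\E_G[U(\vartheta)\kappa G]/\varsigma^2$ and $G'$ is independent of $U(\vartheta)$. The function $\varphi$ has mean zero and has $O(K^{d^*})$ non-zero Fourier coefficients, each of size $O(K^{-d^*})$. Hence $\|\varphi\|_\infty\lesssim1$ and $\|\varphi\|_{L^2}^2\lesssim\sigma^{d^*}$. By Jensen's inequality, $\E_G\|G'\|_\infty\le\kappa\E_G\|G\|_\infty$. So $\|G'\|_\infty\le1/4$ with probability at least $1/2$ when $c_0$ is small.

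Let $v=c_2(\sigma^{-d^*}/N)^{1/2}$, with $c_2$ small. The condition on $N$ gives $v\le c_2\kappa\sigma^\gamma\le\varsigma$. If $\|G'\|_\infty\le1/4$ and $0\le u\le v$, both densities $f_\pm=1+G'\pm u\varphi$ take values in $[1/2,3/2]$. The KL divergence between their $N$-fold products is at most $8Nu^2\|\varphi\|_{L^2}^2\le1/2$, so their total variation distance is at most $1/2$. The output $W$ of the rule therefore satisfies
\[
\E_{f_+}[u-uW(\vartheta)]+\E_{f_-}[u+uW(\vartheta)]\ge u.
\]
The density of $U(\vartheta)$ is symmetric, and is $\gtrsim1/\varsigma$ on $[-v,v]$. Integrating over $u$ and $G'$ shows that the integrand of \eqref{eq:regret}, restricted to $\{1/2\le f\le3/2\}$, has mean
\[
\gtrsim\frac{v^2}\varsigma\asymp\frac{\sigma^{-d^*-\gamma}}{\kappa N}.
\]
Integration over $\vartheta$ proves (i).

\emph{Proof of (ii).} At $f=1$ we have $U=0$, and an ERM takes $W$ to be the sign of $\tilde\psi*\hat\nu$. Thus $\E[\gap(\hat s)]=\frac B4\int\E|\tilde\psi*\hat\nu|\,d\vol$. At each point, $\sqrt N\,\tilde\psi*\hat\nu$ converges in law to a centred Gaussian of variance $\|\tilde\psi\|_{L^2}^2\asymp\sigma^{-d^*}$. Fatou's lemma completes the proof. \qed

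\section{Proofs for score stability}\label{app:stab}

\subsection{Proof of Proposition~\ref{prop:unstable}}

By Fubini's theorem, there is a unit vector $v$ such that $v\cdot x\ne v\cdot x'$ for $\vol\otimes\vol$-almost all $(x,x')$. Define
\[
b(x)=\int\E[\tanh(v\cdot X_t)\mid X_0=x]\,\tau(dt)\in(-1,1).
\]
This is a strictly increasing function of $v\cdot x$. Hence, for every density $f$, there is $N_0(f)$ such that $\prob(|b(x_i)-b(\tilde x)|\ge1/N)\ge1/2$ for all $N\ge N_0(f)$.

Let $g(0)=0$, $g(u)=\sup\{a_N:N^{-2}\le u\}$ for $0<u<1$, and $g(u)=1$ for $u\ge1$. The function $g$ is bounded and tends to zero at zero. Its least concave majorant $\bar g$ is therefore continuous and non-decreasing, with $\bar g(0)=0$ and $\bar g=1$ on $[1,\infty)$.

P\'olya's criterion states that an even continuous function, convex on $(0,\infty)$, equal to one at zero and vanishing at infinity, is a characteristic function. So there is a measurable $\Omega:\R\to\R$ with $\E\cos(u\Omega(Z_d))=1-\bar g(|u|)$ for $Z_d\sim\mathcal N(0,1)$. Set
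\[
s_\theta(y,t)=s^\circ(y,t)+\sqrt\delta\,\Big(0,\dots,0,\ \theta-\tanh(v\cdot y),\ \cos\big(\theta\,\Omega(y_d/\sigma_t)\big),\ \sin\big(\theta\,\Omega(y_d/\sigma_t)\big)\Big).
\]
The added vector has squared norm at most $5\delta$. The residual of $s^\circ$ equals $\mu_t(\E_{f_0}[X_0|X_t=y]-x)/\sigma_t^2$. It is bounded and its last three coordinates vanish. Thus Assumption~\ref{ass:moment} holds, and
\[
L_{s_\theta}(x)=\delta\big(\theta^2-2\theta b(x)\big)+\text{a term free of }\theta.
\]
The unique ERM is $\hat\theta=N^{-1}\sum_ib(x_i)$. Replacing $x_i$ by $\tilde x$ moves it by $(b(\tilde x)-b(x_i))/N$. Given $S$ and $X_0=\tilde x$, the last coordinate of $X_t/\sigma_t$ is standard Gaussian. The last two coordinates of the score therefore give, for $N\ge N_0(f)$,
\[
\stab^2\ge2\delta\,\E\,\bar g\Big(\frac{|b(\tilde x)-b(x_i)|}N\Big)\ge\delta\,\bar g(N^{-2})\ge\delta a_N.
\]
This proves the claim. \qed

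\subsection{Proof of Proposition~\ref{prop:loss}}

(i) Keep the samples other than $x_i$, and let $s_x$ be the ERM when the $i$th sample equals $x$. By the optimality of $s_z$,
\[
\Psi(x,z):=\Big(L_{s_x}(z)+\sum_{j\ne i}L_{s_x}(x_j)\Big)-\Big(L_{s_z}(z)+\sum_{j\ne i}L_{s_z}(x_j)\Big)\ge0.
\]
For independent $x,z\sim\nu$, the two sums have the same mean. By the symmetry of the algorithm, $\E\Psi(x,z)=\E[\gap(\hat s)]$.

Take independent $x,x',z,z'\sim\nu$ and write $g=L_{s_x}-L_{s_{x'}}$. Then
\[
g(z)-g(z')=\Psi(x,z)-\Psi(x',z)-\Psi(x,z')+\Psi(x',z').
\]
Hence $\E|g(z)-\ip\nu g|\le4\E[\gap(\hat s)]$. Moreover $|\ip\nu g|\le\cE(s_x)+\cE(s_{x'})$, whose mean is at most $2\E[\gap(\hat s)]$ by \eqref{eq:basic}. Adding the two bounds proves (i).

(ii) Let $s,s'\in\cH$ be the scores of densities $q,q'$, and put
\[
\varrho(x)=\int\E\big[\|s(X_t,t)-s'(X_t,t)\|^2\mid X_0=x\big]\,\tau(dt).
\]
The equivalence of the two losses under the data density $q$ gives $\ip q{L_{s'}-L_s}=\ip q\varrho$. Exchanging the two densities and adding,
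\[
\frac2F\ip\vol\varrho\le\ip{q+q'}\varrho=\ip{q-q'}{L_{s'}-L_s}\le F^2\ip\nu{|L_{s'}-L_s|}.
\]

To pass from this average to a single point, we use the Harnack step of \citet{frdd}. For $x,x'\in M$ and $t\ge\epsilon$, each moment of the likelihood ratio between $p_{t|0}(\cdot|x)$ and $p_{t|0}(\cdot|x')$ is bounded in terms of $\operatorname{diam}(M)/\sigma$. Also $\|s-s'\|\le\operatorname{diam}(M)/\sigma^2$. H\"older's inequality with exponent $1/c$ gives $\varrho(x)\le C\varrho(x')^c$, and hence $\varrho(x)\le C\ip\vol\varrho^c$. Take $(s,s',x)=(\hat s,\hat s^i,\tilde x)$. Jensen's inequality and part (i) finish the proof. \qed

\end{document}
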